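\documentclass{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FCR}{\textnormal{FCR}}
\newcommand{\FCP}{\textnormal{FCP}}
\newcommand{\size}{\textnormal{size}}

\title{Minimax Radius and Volume of Confidence Sets for Gaussian Means\\
under Online Control of the False Coverage Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LORD-CI procedure of Weinstein and Ramdas controls the false coverage rate (FCR) online by enlarging marginal confidence sets. If a fraction $p$ of the parameters is selected, it can afford a miscoverage level of about $\alpha p$ per set. We ask how much any procedure with $\FCR\le\alpha$ can improve on this for independent $N(\theta_i,I_d)$ observations. Our criterion is the smallest size bound obeyed by all but a vanishing fraction of the reported sets, in the worst case over fixed selection rules and i.i.d.\ parameter sequences with selection rate at least $p$.

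For the radius, almost nothing can be gained, even offline. When $d=1$ and $\alpha<1/2$, the effective level $\alpha p$ cannot be raised by more than the factor $(1-\alpha)/(1-2\alpha)$. When $d\to\infty$ and $\log(1/p)=o(d/\log^2d)$, it cannot be raised by any constant factor. For the volume, the marginal adjustment is far from optimal in high dimension. The minimax log-volume is $\frac d2\log(2\pi e)+\frac d2u$, where $u+\sinh u=\log(1/p)/d$, up to an error $O_\alpha(\sqrt d)+\log\log(e/p)$. Thus for $\sqrt d\ll\log(1/p)\ll d$ selection costs a factor $p^{-1/4+o(1)}$ in volume, while the marginal adjustment pays $\exp\{(1+o(1))\sqrt{d\log(1/p)}\}$. The volume bounds are attained online, with finite-sample FCR control, by sets whose existence follows from a minimax theorem and a tail inequality for the entropy of a posterior distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

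Consider a laboratory that screens one compound each day. On day $i$ it measures $d$ outcomes and summarizes them by $X_i\sim N(\theta_i,I_d)$. The compound is passed on for further study if $X_i$ falls in a prespecified set $A$, and in that case it must be accompanied by a confidence set for $\theta_i$. The laboratory promises that, at any date, the expected fraction of reported sets that miss their parameter is at most $\alpha$. This fraction is the false coverage rate (FCR) of \citet{BY}. Suppose that about one compound in forty is passed on. How large do the sets have to be?

\citet{WR} give two ways to keep the promise. One is to condition on $X_i\in A$. The other, LORD-CI, ignores the form of $A$ and reports an ordinary confidence ball at a reduced miscoverage level. If a fraction $p$ of the compounds is selected, the level that LORD-CI can sustain is $\alpha p$, as in the offline adjustment of Benjamini and Yekutieli. In the simulations of Weinstein and Ramdas, LORD-CI has an FCR near $0.03$ for a target of $0.1$, and the conditional intervals are often shorter. They also point to multidimensional parameters as a case where the marginal approach is attractive, because conditioning is difficult there. This leaves open how much of the enlargement is due to selection itself, and how much to ignoring the selection rule.

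For particular rules, shorter intervals are available \citep{WFB,ZC,Zhao}. On the other hand, conditional intervals can have infinite expected length \citep{KL}, which has motivated hybrids of conditional and unconditional intervals \citep{AKM}. Among optimality results, \citet{XWR} prove admissibility of the e-BY adjustment for e-value intervals under arbitrary dependence, and \citet{W21} describes an oracle FCR procedure in terms of highest posterior density regions. We are not aware of a determination of the minimax size over all procedures, including those that use the selection rule and the Gaussian likelihood.

\smallskip
In this paper we study that minimax size, with the worst case taken over selection rules and parameter distributions of selection rate at least $p$ (Definition~\ref{def:attain}). The answer depends on how size is measured.

If size means radius, LORD-CI is essentially optimal. On the line, with $\alpha=0.1$ and $p=1/40$, no procedure can guarantee intervals that are even $2\%$ shorter (Theorem~\ref{thm:line}). As $d\to\infty$ with $\log(1/p)=o(d/\log^2d)$, the level $\alpha p$ is optimal including its constant (Theorem~\ref{thm:ball}).

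If size means volume, the marginal adjustment is wasteful in high dimension. We determine the minimax log-volume for all $d$ and $p$ up to $O_\alpha(\sqrt d)+\log\log(e/p)$ (Theorems~\ref{thm:upper} and~\ref{thm:volume}), and for fixed $p$ up to $o(\sqrt d)$ (Theorem~\ref{thm:fixed}). Table~\ref{tab:summary} shows the comparison. In its first row the minimax value does not involve $p$: to this order, selection by a known rule costs no volume.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Selection rate & LORD-CI ball & Minimax\\
\hline\hline
$p$ fixed & $z_{\alpha p}\sqrt{d/2}$ & $z_{\alpha}\sqrt{d/2}$\\
$\sqrt d\ll\log(1/p)\ll d$ & $\sqrt{d\log(1/p)}$ & $\frac14\log(1/p)$\\
$p=e^{-\lambda d}$, $\lambda>0$ fixed & $du/2$, where $e^u-1-u=2\lambda$ & $du/2$, where $u+\sinh u=\lambda$\\
\hline
\end{tabular}
\caption{Leading term of $\log(\text{volume})-\frac d2\log(2\pi e)$ as $d\to\infty$ with $\alpha$ fixed. Here $u>0$, and $z_a$ is the upper $a$-quantile of $N(0,1)$. The middle column follows from standard $\chi^2$ asymptotics.}
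\label{tab:summary}
\end{table}

\smallskip
Section~\ref{sec:setup} defines the minimax problem, and Section~\ref{sec:posterior} gives the reduction used in all of our lower bounds. Section~\ref{sec:radius} treats the radius and Section~\ref{sec:volume} the volume. Section~\ref{sec:discussion} discusses the scope of the results. One lemma is proved in Appendix~\ref{app:fixed}.

\section{Problem Setup}\label{sec:setup}

Let $\theta_1,\theta_2,\ldots\in\R^d$ be fixed and unknown, and let $X_i\sim N(\theta_i,I_d)$ be independent. We use the online protocol of \citet{WR}. Before seeing $X_i$, the statistician fixes a Borel set $A_i\subseteq\R^d$ and a \emph{rule} $\mathcal I_i$, that is, a map from $\R^d$ to subsets of $\R^d$ with a Borel graph. Then $S_i=\one\{X_i\in A_i\}$, and $I_i=\mathcal I_i(X_i)$ is reported if $S_i=1$. Both $A_i$ and $\mathcal I_i$ are \emph{predictable}: they are determined by $(S_1,\dots,S_{i-1})$. The selection rules are \emph{monotone} if changing a past decision from $0$ to $1$ can only enlarge $A_i$. A fixed rule $A_i\equiv A$ is monotone.

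Throughout, $Z\sim N(0,I_d)$ has density $\phi$, the density of $N(0,tI_d)$ is $\phi_t$, and $P_tg=g*\phi_t$. We write $|C|$ for Lebesgue measure and $\B_r$ for the closed ball of radius $r$ about the origin. Define $r_d(a)$ by $\Pr\{\|Z\|>r_d(a)\}=a$, and put
\[
h_d=\frac d2\log(2\pi e),\qquad \Lambda(u)=u+\sinh u .
\]
Since $\Lambda'\ge2$, the inverse $\Lambda^{-1}$ is $\frac12$-Lipschitz. Under $\Pr_G$ we have $\theta\sim G$ and $X=\theta+Z$, with $Z$ independent of $\theta$, and $m$ denotes the density of $X$. We write $\Pr_g$ if $G$ has density $g$, and $\Pr_\theta$ if $G$ is a point mass. The letter $K$ denotes an absolute constant and $K_\alpha$ a constant depending only on $\alpha$. Their values may change between appearances.

\subsection{Error metric and LORD-CI levels}

Fix $\alpha\in(0,1)$. With $R_T=\sum_{i\le T}S_i$, let
\[
\FCP(T)=\frac{\sum_{i\le T}S_i\one\{\theta_i\notin I_i\}}{R_T\vee1},\qquad \FCR(T)=\E[\FCP(T)].
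\]
Predictable numbers $\alpha_i\in[0,1)$ are \emph{LORD-CI levels} if
\begin{equation}\label{eq:invariant}
\sum_{i\le T}\alpha_i\le\alpha(R_T\vee1)\qquad\text{for all }T.
\end{equation}
For monotone selection rules, reporting the marginal ball $X_i+\B_{r_d(\alpha_i)}$ gives $\FCR(T)\le\alpha$ for every $T$ \citep[Theorem~4]{WR}. A convenient choice of levels, for $\varepsilon\in(0,1)$, is
\begin{equation}\label{eq:levels}
\alpha_i=\min\Big\{\frac{(1-\varepsilon)\alpha(R_{i-1}\vee1)}{i},\ \ \alpha(R_{i-1}\vee1)-\sum_{j<i}\alpha_j\Big\}.
\end{equation}
The second term enforces \eqref{eq:invariant}. If $R_T/T\to q>0$, that term is at least $(\varepsilon\alpha q-o(1))i$, so $\alpha_i\to(1-\varepsilon)\alpha q$.

\subsection{Main objective}

The \emph{size} of a set will be either its volume or its radius, meaning the radius of the smallest closed ball that contains it.

\begin{definition}\label{def:attain}
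A size $s$ is \emph{attainable at rate} $p\in(0,1]$ if, for every Borel set $A$, there is an online protocol with selection rule $A_i\equiv A$ such that:
\begin{enumerate}
\item[(i)] $\FCR(T)\le\alpha$ for every $T$ and every fixed sequence of parameters;
\item[(ii)] whenever the $\theta_i$ are drawn i.i.d.\ from a distribution $G$ with $\Pr_G\{X\in A\}\ge p$,
\[
\frac{\sum_{i\le T}S_i\one\{\size(I_i)>s\}}{R_T\vee1}\longrightarrow0\quad\text{in probability as }T\to\infty.
\]
\end{enumerate}
We write $r^*=r^*(d,\alpha,p)$ and $V^*=V^*(d,\alpha,p)$ for the infima of the attainable radii and volumes.
\end{definition}

The protocol may be tailored to $A$. The distribution $G$ serves only to assess size, and validity is required for all parameter sequences. By the law of large numbers, LORD-CI with the levels \eqref{eq:levels} and $\varepsilon\downarrow0$ shows that
\begin{equation}\label{eq:benchmark}
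r^*\le r_d(\alpha p),\qquad V^*\le|\B_{r_d(\alpha p)}|.
\end{equation}
Our objective is to find out how tight these two inequalities are.

\section{A lower bound based on the posterior}\label{sec:posterior}

When the parameters are random, selection does not change their posterior distribution; see \citet{Y12} for a discussion in the context of the FCR. This standard observation gives the following reduction.

\begin{lemma}\label{lem:bayes}
Suppose that $\Pr_G\{X\in A\}\ge p$. Let $\ell:A\to[0,1]$ be a Borel function such that $\Pr_G\{\theta\notin C\mid X=x\}\ge\ell(x)$ for all $x\in A$ and all Borel sets $C$ of size at most $s$. If $\E_G[\ell(X)\mid X\in A]>\alpha$, then $s$ is not attainable at rate $p$.
\end{lemma}

\begin{proof}
Suppose that $s$ is attainable, and draw the $\theta_i$ i.i.d.\ from $G$. Given all the observations, $\theta_i$ follows its posterior distribution given $X_i$. Therefore
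\[
\E[\FCP(T)]\ge\E\Big[\frac{\sum_{i\le T}S_i\ell(X_i)}{R_T\vee1}\Big]-\E\Big[\frac{\sum_{i\le T}S_i\one\{\size(I_i)>s\}}{R_T\vee1}\Big].
\]
The left side is at most $\alpha$ by (i). By the law of large numbers, (ii) and bounded convergence, the right side tends to $\E_G[\ell(X)\mid X\in A]>\alpha$, a contradiction.
\end{proof}

The proof allows $I_i$ to depend on $T$, on all the observations, on external randomness and on $G$. All of our lower bounds therefore hold for offline procedures as well.

As a first application, take $A=\R^d$ and $G=N(0,tI_d)$. The posterior is normal with covariance $\frac t{t+1}I_d$, and among sets of a given volume a ball has the largest posterior probability. Letting $t\to\infty$ gives
\begin{equation}\label{eq:noselection}
V^*\ge|\B_{r_d(\alpha)}|,
\end{equation}
the analog of the classical minimaxity of the usual confidence ball \citep{Joshi}.

\section{Radius: the marginal adjustment is essentially optimal}\label{sec:radius}

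\subsection{Intervals on the line}

We place the parameters on a lattice and select the observations that fall nearly halfway between two lattice points.

\begin{theorem}\label{thm:line}
Let $d=1$, $\alpha<1/2$ and $\kappa=(1-\alpha)/(1-2\alpha)$. If $\kappa\alpha p<1$, then
\[
r_1(\kappa\alpha p)\le r^*\le r_1(\alpha p).
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:benchmark}. Fix $0\le r<\rho<r_1(\kappa\alpha p)$, so that $a:=\Pr\{|Z|>\rho\}>\kappa\alpha p$. For $w\in[0,\rho]$, let $A=\{x:\operatorname{dist}(x,2\rho\mathbb Z)\ge\rho-w\}$, and put
\[
c_0=\Pr\{Z\in A,\ |Z|\le\rho\}=\Pr\{\rho-w\le|Z|\le\rho\},\qquad c_1=\Pr\{Z\in A,\ |Z|>\rho\}.
\]
Let $G$ be uniform on $\{2\rho,4\rho,\dots,2N\rho\}$. By periodicity, $\Pr_G\{X\in A\}=c_0+c_1$. A set of radius at most $r$ contains at most one lattice point, so in Lemma~\ref{lem:bayes} we may take $1-\ell(x)$ to be the posterior probability of a support point nearest to $x$. Unless $\theta$ is one of the two extreme support points, it is nearest to $X$ only if $|Z|\le\rho$. Hence $\E_G[\ell(X)\one_A(X)]\ge c_1-2/N$. As $N$ is arbitrary, it suffices to find $w$ with $c_0+c_1\ge p$ and $c_1/(c_0+c_1)>\alpha$.

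If $(1-\alpha)p>1-a$, take $w=\rho$. Then $c_0+c_1=1$ and $c_1=a>\alpha$. Otherwise choose $w$ with $c_0=(1-\alpha)p$. Log-concavity of the normal tail function gives
$\Pr\{|Z|>\rho+w\}\Pr\{|Z|>\rho-w\}\le a^2$, and so
\[
c_1\ge\Pr\{\rho<|Z|\le\rho+w\}\ge a-\frac{a^2}{a+c_0}=\Big(\frac1a+\frac1{c_0}\Big)^{-1}>\Big(\frac1{\kappa\alpha p}+\frac1{(1-\alpha)p}\Big)^{-1}=\alpha p .
\]
Both requirements follow.
\end{proof}

For $\alpha=0.1$ we have $\kappa=9/8$. With $p=1/40$, the two bounds on $r^*$ are approximately $2.99$ and $3.02$.

\subsection{Balls in high dimension}

In high dimension the factor $\kappa$ disappears. We replace the lattice by a random set of points, as in random coding for the Gaussian channel \citep{Poltyrev}. The selection rule can then recognize almost every observation whose noise is large, while no small ball captures much of the resulting posterior.

\begin{theorem}\label{thm:ball}
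Fix $\alpha\in(0,1)$ and $\varepsilon>0$ with $(1+\varepsilon)\alpha<1$. If $p=p_d$ satisfies $\log(1/p)=o(d/\log^2d)$, then for all sufficiently large $d$,
\[
r_d\big((1+\varepsilon)\alpha p\big)\le r^*\le r_d(\alpha p).
\]
\end{theorem}

\begin{proof}
Put $a=(1+\varepsilon)\alpha p$ and $r=r_d(a)$. We show that the radius $r$ is not attainable. We use the bound
\begin{equation}\label{eq:LM}
r_d(a)^2\le d+2\sqrt{d\log(1/a)}+2\log(1/a)
\end{equation}
of \citet{LM}. Since $a$ is bounded away from $1$, also $r^2\ge d-O(\sqrt d)$. Thus $r^2/d-1=o(1/\log d)$.

Let $f$ be the $\chi^2_d$ density. For each fixed $k$, the derivative $(\log f)'(y)=(d-2-y)/(2y)$ is $o(1/\log d)$ uniformly on $[r^2,r^2+k\log d]$, so $f=(1+o(1))f(r^2)$ on this interval. It follows that $a\ge(k-o(1))f(r^2)\log d$ for every $k$. With $\rho^2=r^2+8\log d$, we obtain
\begin{equation}\label{eq:shell}
f(r^2)\log d=o(a),\qquad \Pr\{r<\|Z\|\le\rho\}=o(a).
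\end{equation}

Let $D=\B_{d^3}$ and $N=\lceil|D|/(d|\B_r|)\rceil$. Draw $N$ points independently and uniformly from $D$, let $G$ be the uniform distribution on them, and set
\[
A_0=\{x\in D:\text{ none of the $N$ points is within distance $r$ of }x\}.
\]
We claim that for large $d$ some realization has the following two properties:
\begin{enumerate}
\item[(P1)] no ball of radius $r$ contains more than $6d$ of the points;
\item[(P2)] $(1-o(1))a\le\Pr_G\{X\in A_0\}\le a$.
\end{enumerate}
For (P1), take an $(r/d)$-net of $\B_{d^3+r}$ with at most $d^{5d}$ elements. Any ball of radius $r$ that meets $D$ lies in a ball of radius $r(1+1/d)$ centered in the net. The latter ball contains on average at most $2e/d$ of the points, so it contains $6d$ or more with probability at most $(2e/d)^{6d}$. By a union bound, (P1) holds with probability tending to one.

The upper bound in (P2) always holds, because $X\in A_0$ implies $\|Z\|>r$. For the lower bound, average over the points. Then $\theta$ is uniform on $D$, and given $(\theta,Z)$ the other $N-1$ points all avoid $X+\B_r$ with probability at least $1-1/d$. Also $X\in D$ whenever $\|Z\|\le d$ and $\|\theta\|\le d^3-d$, and the last event has probability at least $1-1/d$. The mean of $\Pr_G\{X\in A_0\}$ is therefore at least
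\[
(1-1/d)^2\big(a-\Pr\{\|Z\|>d\}\big)=(1-o(1))a,
\]
as $\Pr\{\|Z\|>d\}\le e^{-d^2/4}$ for large $d$. Markov's inequality applied to $a-\Pr_G\{X\in A_0\}$ proves the claim.

Fix such a realization, and let $1-\ell(x)$ be the largest posterior probability of a ball of radius $r$. For $x\in A_0$, split the points in such a ball according to whether their distance from $x$ lies in $(r,\rho]$ or exceeds $\rho$. Integrating over $A_0\subseteq D$ gives
\begin{align*}
\int_{A_0}(1-\ell)\,m
&\stackrel{(a)}{\le}\Pr\{r<\|Z\|\le\rho\}+|D|\,\frac{6d}{N}\,(2\pi)^{-d/2}e^{-\rho^2/2}\\
&\stackrel{(b)}{\le}\Pr\{r<\|Z\|\le\rho\}+\frac{6}{d^2}\cdot\frac{2r^2}{d}f(r^2)\ \stackrel{(c)}{=}\ o(a).
\end{align*}
Here $(a)$ uses (P1), $(b)$ uses $|D|/N\le d|\B_r|$ and the identity $|\B_r|(2\pi)^{-d/2}e^{-r^2/2}=2r^2f(r^2)/d$, and $(c)$ is \eqref{eq:shell}. Since $X$ has a density and $a<p$, we can enlarge $A_0$ to a set $A$ with $\Pr_G\{X\in A\}=p$. By (P2),
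\[
\E_G[\ell(X)\mid X\in A]\ge(1-o(1))\,a/p>\alpha
\]
for large $d$, and Lemma~\ref{lem:bayes} applies.
\end{proof}

\section{Volume: combining marginal and conditional guarantees}\label{sec:volume}

The priors of Section~\ref{sec:radius} are discrete, so they say nothing about volume. We now show that in high dimension the volume can be made much smaller than in \eqref{eq:benchmark}, for every selection rule.

\subsection{FCR control for hybrid sets}

Marginal coverage bounds the probability of a selected miss by $\alpha_i$, and conditional coverage bounds it by $\alpha\Pr_{\theta_i}\{X\in A_i\}$. A fixed convex combination of the two bounds suffices for FCR control. The idea of splitting the error in this way is related to the hybrid intervals of \citet{AKM}, and the proof is the leave-one-out argument of \citet[Lemma~1]{WR}.

\begin{lemma}\label{lem:hybrid}
Let the selection rules be monotone, let $\alpha_i$ be LORD-CI levels, and fix $\omega\in[0,1]$. Suppose that for every $i$, every history and every $\theta$,
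\[
\Pr_\theta\{X\in A_i,\ \theta\notin\mathcal I_i(X)\}\le\omega\alpha_i+(1-\omega)\alpha\Pr_\theta\{X\in A_i\}.
\]
Then $\FCR(T)\le\alpha$ for all $T$.
\end{lemma}

\begin{proof}
For $i\le T$, let $R^{(i)}$ be the number of selections up to time $T$ if the $i$th decision is overwritten by $1$ and the later rules are run on the same observations. It is a function of $(X_j)_{j\ne i}$. It equals $R_T$ when $S_i=1$, and by monotonicity it is always at least $R_T\vee1$. Hence
\[
\E\Big[\frac{S_i\one\{\theta_i\notin I_i\}}{R_T\vee1}\Big]
=\E\Big[\frac{S_i\one\{\theta_i\notin I_i\}}{R^{(i)}}\Big]
\stackrel{(a)}{\le}\E\Big[\frac{\omega\alpha_i+(1-\omega)\alpha S_i}{R^{(i)}}\Big]
\le\E\Big[\frac{\omega\alpha_i+(1-\omega)\alpha S_i}{R_T\vee1}\Big],
\]
where $(a)$ follows by conditioning on $(X_j)_{j\ne i}$. Sum over $i$ and use \eqref{eq:invariant}.
\end{proof}

\subsection{An online procedure with small volume}

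The next theorem keeps the selections and the levels of LORD-CI and changes only the reported sets.

\begin{theorem}\label{thm:upper}
For any $d\ge1$, any monotone selection rules and any LORD-CI levels $\alpha_i$, there exist predictable rules $\mathcal I_i$ such that $\FCR(T)\le\alpha$ for all $T$ and all parameter sequences, and, whenever $\alpha_i>0$,
\[
\log|I_i|\le h_d+\frac d2\Lambda^{-1}\Big(\frac{\log(1/\alpha_i)}{d}\Big)+K\sqrt d\,\log\frac2\alpha+\log\log\frac e{\alpha_i}.
\]
The second term on the right is at most $\frac14\log(1/\alpha_i)$.
\end{theorem}

\begin{proof}
If $\alpha_i=0$, report $\R^d$. Otherwise apply Lemma~\ref{lem:credible} below with $b=\alpha/4$ and $c=\alpha_i/4$, and then Lemma~\ref{lem:minimax} with $A=A_i$ and $\varepsilon=1/2$. The resulting rule has the stated volume and satisfies the hypothesis of Lemma~\ref{lem:hybrid} with $\omega=1/2$.
\end{proof}

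The first of the two lemmas just invoked passes from one rule for each prior to a single rule for all $\theta$. Call a probability density \emph{regular} if it is bounded and compactly supported.

\begin{lemma}\label{lem:minimax}
Fix a Borel set $A$ and numbers $b,c,V\ge0$. Suppose that for every regular density $g$ there is a rule $C$ with $|C(x)|\le V$ for all $x$ and
\begin{equation}\label{eq:bc}
\Pr_g\{X\in A,\ \theta\notin C(X)\}\le b\Pr_g\{X\in A\}+c.
\end{equation}
Then for every $\varepsilon\in(0,1)$ there is a rule $\mathcal I$ with $|\mathcal I(x)|\le V/\varepsilon$ for all $x$ and
\[
\Pr_\theta\{X\in A,\ \theta\notin\mathcal I(X)\}\le\frac{b\Pr_\theta\{X\in A\}+c}{1-\varepsilon}\qquad\text{for all }\theta\in\R^d.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the set of $\psi\in L^\infty(\R^d\times\R^d)$ with $0\le\psi\le1$ and $\int\psi(\theta,x)\,d\theta\le V$ for almost every $x$. The last constraint says that $\iint_{E\times F}\psi\le V|F|$ for all bounded Borel $E,F$, so $\mathcal Q$ is convex and weak$^*$ compact. The function
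\[
(\psi,g)\mapsto\iint g(\theta)\phi(x-\theta)\one_A(x)\big(1-\psi(\theta,x)-b\big)\,d\theta\,dx
\]
is affine in each argument and weak$^*$ continuous in $\psi$. For such a function on a product of convex sets, the first of which is compact, $\min_\psi\sup_g=\sup_g\min_\psi$ \citep{Fan}. By \eqref{eq:bc}, the common value is at most $c$.

Take a Borel version of a minimizer with $\int\psi(\theta,x)\,d\theta\le V$ for every $x$. Then
$\E_\theta[\one_A(X)(1-\psi(\theta,X))]\le b\Pr_\theta\{X\in A\}+c$ for all $\theta$ outside a Borel null set $\mathcal N$. Define $\mathcal I(x)=\{\theta:\psi(\theta,x)>\varepsilon\}\cup\mathcal N$. Its volume is at most $V/\varepsilon$. Parameters in $\mathcal N$ are always covered, and for the others we use $\one\{\theta\notin\mathcal I(x)\}\le(1-\psi(\theta,x))/(1-\varepsilon)$.
\end{proof}

\begin{lemma}\label{lem:credible}
Let $b,c\in(0,1/2]$. For every regular density $g$ there is a rule $C$ that satisfies \eqref{eq:bc} for all Borel sets $A$, and such that for all $x$,
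\[
\log|C(x)|\le h_d+\frac d2\Lambda^{-1}\Big(\frac{\log(1/c)}{d}\Big)+K\sqrt d\,\log\frac1b+\log\log\frac ec .
\]
\end{lemma}

\begin{proof}
Put $\tau=1+d^{-1/2}$, and define $u$ and $W$ by
\[
d\Lambda(u)=\log\frac6c+\frac{\sqrt d}2,\qquad \log W=h_d+\frac d2\log\tau+\frac{du}2+\sqrt d\,\log\frac2b.
\]

\emph{Step 1: uniform priors.} Let the prior be uniform on a bounded set $B$ of positive volume. If $|B|\le W$, let $C_B(x)=B$. Otherwise let $C_B(x)=B\cap(x+\B_{r(x)})$, where $r(x)$ is the smallest radius for which this set has volume $W$. We show that $C_B$ satisfies \eqref{eq:bc} with $(b/2,c/6)$ in place of $(b,c)$. Call $x$ \emph{bad} if the posterior probability of $B\setminus C_B(x)$ exceeds $b/2$. It is enough to prove that $X$ is bad with probability at most $c/6$.

Fix a bad $x$. Write $\delta(\theta)=(\|\theta-x\|^2-r(x)^2)/2$ and $M_t=\int_Be^{-\delta/t}$. Since $\delta\le0$ on $C_B(x)$ and $\delta>0$ on the rest of $B$,
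\[
M_\tau\ge W,\qquad M_\tau\ge\int_{B\setminus C_B(x)}e^{-\delta}>\frac b2M_1 .
\]
Let $\nu$ have density $\one_Be^{-\delta/\tau}/M_\tau$. This is the posterior at $x$ when the noise variance is $\tau$. We have $\E_\nu e^{-(1-1/\tau)\delta}=M_1/M_\tau<2/b$, so Jensen's inequality gives $\E_\nu\delta/\tau\ge-\log(2/b)/(\tau-1)$. The differential entropy of $\nu$ therefore satisfies
\[
\log M_\tau+\frac{\E_\nu\delta}\tau\ \ge\ \log W-\sqrt d\,\log\frac2b\ =\ h_d+\frac d2\log\tau+\frac{du}2 .
\]
By Lemma~\ref{lem:entropy} below, applied after scaling by $\tau^{-1/2}$, the point $\theta+\sqrt\tau Z$ is bad with probability at most $e^{-d\Lambda(u)}$. Because $\phi\le\tau^{d/2}\phi_\tau\le e^{\sqrt d/2}\phi_\tau$, the point $X$ is bad with probability at most $e^{\sqrt d/2-d\Lambda(u)}=c/6$.

\emph{Step 2: general priors.} For $j\in\mathbb Z$ let $B_j=\{2^j\le g<2^{j+1}\}$, omitting those of volume zero. Almost everywhere, $g\le\sum_j2^{j+1}\one_{B_j}\le2g$. Summing the conclusions of Step 1 with weights $2^{j+1}|B_j|$ gives
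\begin{equation}\label{eq:layers}
\sum_j\Pr_g\{X\in A,\ \theta\in B_j\setminus C_{B_j}(X)\}\le b\Pr_g\{X\in A\}+c/3.
\end{equation}
Let $\rho=r_d(c/3)$, and let $\mathcal J(x)$ be the set of $j$ for which $[2^j,2^{j+1})$ meets $[\frac c3m(x),\,e^{\rho^2/2}m(x)]$. By \eqref{eq:LM}, $\mathcal J(x)$ has at most $Kd\log(e/c)$ elements. Define
\[
C(x)=\big\{\theta:g(\theta)e^{-\|x-\theta\|^2/2}\ge m(x)\big\}\ \cup\bigcup_{j\in\mathcal J(x)}C_{B_j}(x).
\]
The first set has volume at most $(2\pi)^{d/2}\le W$ by Markov's inequality. Hence $|C(x)|\le KdW\log(e/c)$, which gives the stated bound.

The events $\{\|Z\|>\rho\}$ and $\{g(\theta)<\frac c3m(X)\}$ each have probability at most $c/3$, the latter because $\iint m(x)\phi(x-\theta)\,d\theta\,dx=1$. Suppose that neither occurs. If $g(\theta)>e^{\rho^2/2}m(X)$, then $\theta$ lies in the first set. Otherwise, almost surely, $\theta\in B_j$ for some $j\in\mathcal J(X)$, and a miss is counted in \eqref{eq:layers}. This proves \eqref{eq:bc}.
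\end{proof}

\subsection{A tail inequality for the posterior entropy}

The function $\Lambda$ enters through the following inequality. It says that an observation can make the posterior more diffuse than the noise only if that observation is rare.

\begin{lemma}\label{lem:entropy}
Let $\theta$ be uniform on a bounded Borel set $B\subset\R^d$ of positive volume, let $X=\theta+Z$, and let $H(x)$ be the differential entropy of the posterior of $\theta$ given $X=x$. Then for every $u>0$,
\[
\Pr\{H(X)\ge h_d+du/2\}\le e^{-d\Lambda(u)} .
\]
\end{lemma}

The proof follows a Brownian path from $\theta$ to $X$, conditioned on the event in question. Its time marginals form an entropic interpolation, or Schr\"odinger bridge. Two ingredients are known from that theory: the conservation of energy \citep{Conforti,CT}, and the dimensional bound on the derivative of the Fisher information \citep[see][]{Ripani}. We derive both in the form needed here.

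\begin{proof}
Let $A$ be a bounded Borel subset of $\{H\ge h_d+du/2\}$ with $q:=\Pr\{X\in A\}>0$. It suffices to show that $\log(1/q)\ge d\Lambda(u)$. For $t\in(0,1)$ put
\[
f_t=P_t(\one_B/|B|),\qquad s_t=P_{1-t}\one_A,\qquad \rho_t=f_ts_t/q,
\]
\[
U(t)=\int\|\nabla\log s_t\|^2\rho_t,\qquad L(t)=\int\|\nabla\log f_t\|^2\rho_t .
\]
Then $\partial_tf_t=\frac12\Delta f_t$, $\partial_ts_t=-\frac12\Delta s_t$, and $\rho_t$ is a probability density. As $A$ and $B$ are bounded, $f_t$ and $s_t$ are positive and smooth with Gaussian decay, and their logarithms and the derivatives of those logarithms grow at most polynomially, locally uniformly in $t$. This justifies the differentiations and integrations by parts below.

\emph{Step 1: the energy.} Let $\mathcal E=q^{-1}\int_A\Delta m$. The heat semigroup is self-adjoint and commutes with $\Delta$, so for every $t$,
\begin{equation}\label{eq:energy}
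\mathcal E=\frac1q\int s_t\Delta f_t=\frac1q\int f_t\Delta s_t=-\int\langle\nabla\log f_t,\nabla\log s_t\rangle\rho_t .
\end{equation}
In particular, $\mathcal E^2\le U(t)L(t)$.

\emph{Step 2: two integral bounds.} Integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\int\rho_t\log s_t=\frac{U(t)}2,\qquad \frac{\mathrm d}{\mathrm dt}\int\rho_t\log(|B|f_t)=-\frac{L(t)}2 .
\]
The first integral is at most $0$ because $s_t\le1$. It is at least $\log q$ by Jensen's inequality for $s\mapsto s\log s$ under the density $f_t$. The second integral is at most $0$ because $f_t\le1/|B|$. As $t\uparrow1$ it tends to $\E[\log(|B|m(X))\mid X\in A]$, since $f_t\log(|B|f_t)$ converges uniformly and $s_t\to\one_A$ in $L^1$. This limit is therefore at most $-\frac12\int_0^1L$.

Next, $\Delta m(x)/m(x)=\E[\|\theta-x\|^2-d\mid X=x]$, so Bayes' formula gives
\[
H(x)=h_d+\log(|B|m(x))+\frac{\Delta m(x)}{2m(x)}.
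\]
Averaging this identity given $X\in A$, and collecting the bounds, we get
\begin{equation}\label{eq:two}
\int_0^1U\le2\log\frac1q,\qquad d\,u\le\int_0^1(\mathcal E-L).
\end{equation}
In particular $\mathcal E>0$, and hence $U>0$ by Step 1.

\emph{Step 3: a differential inequality.} Let $\mathcal D=\partial_t+\frac12\Delta+\langle\nabla\log s_t,\nabla\rangle$. From $\partial_t\rho_t=\frac12\Delta\rho_t-\operatorname{div}(\rho_t\nabla\log s_t)$ we get $U'=\int\rho_t\,\mathcal D\|\nabla\log s_t\|^2$. Taking the gradient of $\partial_t\log s_t=-\frac12(\Delta\log s_t+\|\nabla\log s_t\|^2)$ shows that $\mathcal D$ annihilates each coordinate of $\nabla\log s_t$. Thus
\[
U'=\int\|\nabla^2\log s_t\|_{\rm HS}^2\,\rho_t\ \stackrel{(a)}{\ge}\ \frac1d\Big(\int\rho_t\,\Delta\log s_t\Big)^2\ \stackrel{(b)}{=}\ \frac{(\mathcal E-U)^2}d,
\]
where $(a)$ is the Cauchy--Schwarz inequality and $(b)$ uses \eqref{eq:energy}.

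Put $\eta=\mathcal E/d>0$, $y=(U-\mathcal E)/d>-\eta$, $Y=\int_0^1y$ and $\Psi(y)=\eta y/(\eta+y)$. Using $L\ge\mathcal E^2/U$ in \eqref{eq:two}, we arrive at
\begin{equation}\label{eq:ode}
y'\ge y^2,\qquad u\le\int_0^1\Psi(y),\qquad \eta+Y\le\frac2d\log\frac1q .
\end{equation}

\emph{Step 4: solving the scalar problem.} Since $\Psi(y)\le y$, we have $Y\ge u>0$. Let $y_*(t)=1/(\gamma-t)$ with $\gamma=e^Y/(e^Y-1)$. Then $y_*'=y_*^2$ and $\int_0^1y_*=Y$. Because $(y-y_*)'\ge(y+y_*)(y-y_*)$, the function $(y-y_*)\exp\{-\int_{1/2}^t(y+y_*)\}$ is nondecreasing. So there is a $t_0\in(0,1)$ such that $y\le y_*$ before $t_0$ and $y\ge y_*$ after it. The function $\Psi$ is concave on $(-\eta,\infty)$, and $\Psi'(y_*(t))$ decreases in $t$. Hence
\[
\int_0^1\big(\Psi(y)-\Psi(y_*)\big)\le\int_0^1\Psi'(y_*)(y-y_*)\le\Psi'(y_*(t_0))\int_0^1(y-y_*)=0 .
\]
With $v=e^u$, this yields
\[
v\le\exp\int_0^1\Psi(y_*)=\frac{1+\eta\gamma}{1+\eta(\gamma-1)}=\frac{e^Y-1+\eta e^Y}{e^Y-1+\eta},
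\]
that is, $\eta(e^Y-v)\ge(v-1)(e^Y-1)$. It follows that $Y>u$ and
\[
\eta+Y\ge Y+v-1+\frac{(v-1)^2}{e^Y-v}.
\]
The right side is convex in $Y\in(u,\infty)$, and its derivative vanishes at $Y=2u$. Its minimum is therefore $2u+v-1/v=2\Lambda(u)$. The last inequality in \eqref{eq:ode} completes the proof.
\end{proof}

\subsection{A matching lower bound}

The function $\Lambda$ cannot be improved. The selection rule that shows this is a simple one: report when $\|X_i\|$ is below a threshold.

\begin{theorem}\label{thm:volume}
For all $d\ge1$, $\alpha\in(0,1)$ and $p\in(0,1]$, if $u$ solves $u+\sinh u=\log(1/p)/d$, then
\[
-K_\alpha\sqrt d\ \le\ \log V^*-h_d-\frac{du}2\ \le\ K_\alpha\sqrt d+\log\log\frac ep .
\]
\end{theorem}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with the levels \eqref{eq:levels} and $\varepsilon=1/2$. In the setting of Definition~\ref{def:attain}(ii), almost surely $\alpha_i\ge\alpha p/3$ for all large $i$.

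For the lower bound, choose $k=k(\alpha)>0$ with $2/k^2+e^{-k/2}<(1-\alpha)/2$. For any $\mu\in\R^d$ and $v>0$,
\begin{equation}\label{eq:small}
\log|C|\le h_d+\frac d2\log v-k\sqrt d\quad\Longrightarrow\quad\Pr\{\mu+\sqrt vZ\in C\}<\frac{1-\alpha}2 .
\end{equation}
Indeed, $\Pr\{\|Z\|^2\le d-k\sqrt d\}\le2/k^2$, and outside this event the normal density is at most $v^{-d/2}e^{-h_d+k\sqrt d/2}$. If $u\le4/\sqrt d$, the lower bound follows from \eqref{eq:noselection} and \eqref{eq:small} with $v=1$.

Otherwise put $u_0=u-4/\sqrt d$ and $v=e^{u_0}>1$, and define
\[
\xi=\frac1{v(v-1)},\qquad \sigma=v^2\xi+v=\frac{v^2}{v-1},\qquad
A=\{\|x\|^2\le\xi d\},\qquad B=\{\|\theta\|^2\le\sigma(d+\sqrt{2d})\}.
\]
Take the prior density $g(\theta)=M^{-1}e^{(1-1/v)\|\theta\|^2/2}\one_B(\theta)$, where $M$ is the normalizing constant. Completing the square,
\begin{equation}\label{eq:square}
g(\theta)\phi(x-\theta)=M^{-1}v^{d/2}e^{(v-1)\|x\|^2/2}\,\phi_v(\theta-vx)\one_B(\theta).
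\end{equation}
The posterior at $x$ is thus $N(vx,vI_d)$ conditioned on $B$. For $x\in A$, the squared norm of an $N(vx,vI_d)$ vector has mean at most $\sigma d$ and variance $2v^2d+4v^3\|x\|^2\le2\sigma^2d$. By Cantelli's inequality, that vector lies in $B$ with probability at least $1/2$. Consequently, for $x\in A$, every set $C$ as in \eqref{eq:small} has posterior probability at most $2(2/k^2+e^{-k/2})<1-\alpha$.

It remains to check the selection rate. We have $(1-1/v)\sigma=v$, $(v-1)\xi=1/v$ and $\xi/\sigma=v^{-3}$. Therefore
\[
M\le|B|\,e^{vd/2+v\sqrt{d/2}},\qquad
\int_Ae^{(v-1)\|x\|^2/2}\,dx\ge|A|\,e^{d/(2v)-1},\qquad
\frac{|A|}{|B|}\ge v^{-3d/2}e^{-\sqrt{d/2}} .
\]
The middle bound is Jensen's inequality, as the average of $\|x\|^2$ over $A$ is $\xi d^2/(d+2)\ge\xi(d-2)$. Integrating \eqref{eq:square} now gives
\[
\log\frac1{\Pr_g\{X\in A\}}\le d\Lambda(u_0)+(1+v)\sqrt{d/2}+2\ \le\ d\Lambda(u_0)+2(1+v)\sqrt d\ \stackrel{(a)}{\le}\ d\Lambda(u)=\log\frac1p,
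\]
where $(a)$ holds because $\Lambda$ is convex on $[0,\infty)$ and $\Lambda'(u_0)\ge(1+v)/2$. By Lemma~\ref{lem:bayes},
$\log V^*\ge h_d+du_0/2-k\sqrt d=h_d+du/2-(k+2)\sqrt d$.
\end{proof}

Since $\Lambda(u)\sim2u$ as $u\to0$, Theorem~\ref{thm:volume} gives the last two rows of Table~\ref{tab:summary}.

\subsection{A fixed selection rate}

For fixed $a\in(0,1)$, Stirling's formula and the central limit theorem give
\begin{equation}\label{eq:clt}
\log|\B_{r_d(a)}|=h_d+z_a\sqrt{d/2}+o(\sqrt d).
\end{equation}
When $p$ is fixed, the whole effect of the marginal adjustment thus falls inside the error term of Theorem~\ref{thm:volume}. A finer argument shows that it is \eqref{eq:noselection}, and not \eqref{eq:benchmark}, that is tight on this scale.

\begin{theorem}\label{thm:fixed}
For fixed $\alpha\in(0,1)$ and $p\in(0,1]$, as $d\to\infty$,
\[
\log V^*=h_d+z_\alpha\sqrt{d/2}+o(\sqrt d).
\]
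\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:noselection} and \eqref{eq:clt}. For the upper bound, fix $\delta\in(0,1)$ and put $b=(1-\delta)^2\alpha$. Apply Lemma~\ref{lem:fixed} below, and then Lemma~\ref{lem:minimax} with $\varepsilon=\delta$. For all large $d$ and every $A$, this gives a rule $\mathcal I$ with
\[
\log|\mathcal I(x)|\le h_d+(z_b+\delta)\sqrt{d/2}+\log\frac1\delta,\qquad
\Pr_\theta\{X\in A,\ \theta\notin\mathcal I(X)\}\le\delta\,\frac{\alpha p}3+(1-\delta)\alpha\Pr_\theta\{X\in A\}.
\]
Use the levels \eqref{eq:levels} with $\varepsilon=1/2$. Report $\mathcal I(X_i)$ if $\alpha_i\ge\alpha p/3$, and $\R^d$ otherwise. Lemma~\ref{lem:hybrid} with $\omega=\delta$ gives (i). Condition (ii) holds because, almost surely, $\R^d$ is reported only finitely often. Let $d\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Fix $b\in(0,1)$ and $\delta>0$, and let $\log W=h_d+(z_b+\delta)\sqrt{d/2}$. There is a sequence $c_d\to0$ such that, for every regular density $g$ and every Borel set $A$, the rule
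$C(x)=\{\theta:g(\theta)\phi(x-\theta)\ge m(x)/W\}$
has volume at most $W$ and satisfies \eqref{eq:bc} with $c=c_d$.
\end{lemma}

The proof, in Appendix~\ref{app:fixed}, splits the prior into two parts. On one part the posterior is so concentrated that coverage is easy. On the other, $X$ carries almost no information about $\|Z\|$, so no selection rule can favor the observations with large noise.

\section{Discussion}\label{sec:discussion}

LORD-CI uses the past selection decisions but not the form of the selection rule. For Gaussian means, Theorems~\ref{thm:line} and~\ref{thm:ball} show that this loses almost nothing in worst-case radius, in the regimes they cover. Conditioning, empirical Bayes estimation and access to future data do not change that conclusion. In volume the loss is large, and Theorems~\ref{thm:volume} and~\ref{thm:fixed} quantify it. At the precision of these four theorems there is no gap between online and offline procedures.

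The results have three limitations.
\begin{enumerate}
\item The lower bounds concern the worst selection rule and a bound on nearly all reported sets. They do not preclude shorter intervals for a particular rule, such as a threshold, or a smaller average length. Also, the benchmark \eqref{eq:benchmark} uses the levels \eqref{eq:levels}. We make no optimality claim for the default spending sequence of \citet{WR}.
\item The sets of Section~\ref{sec:volume} come from a minimax theorem. We give no algorithm for computing them, and they need not be convex or connected. Theorem~\ref{thm:ball} shows that, in its regime, the savings cannot be realized by balls, however their centers are chosen.
\item In Theorem~\ref{thm:upper} the selection rule may be defined through the candidate LORD-CI ball, as in the localization procedures of \citet{WR}. However, the set that is reported need not lie in the region that triggered the selection.
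\end{enumerate}
It would be interesting to know whether the volume in Theorem~\ref{thm:volume} can be attained by efficiently computable sets, for example when $A$ is convex.

\appendix

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

The volume bound is Markov's inequality for the posterior density. For the rest, take arbitrary sequences $g=g_d$ and $A=A_d$. We must show that
\[
\limsup_{d\to\infty}\ \big[\Pr_g\{X\in A,\ \theta\notin C(X)\}-b\Pr_g\{X\in A\}\big]\le0,
\]
and we may pass to subsequences freely. Put
\[
\zeta=\frac{\|Z\|^2-d}{\sqrt{2d}},\qquad J=\log\frac{g(\theta)}{m(X)}.
\]
Then $\theta\notin C(X)$ exactly when $J<(\zeta-z_b-\delta)\sqrt{d/2}$. Since $\E e^{-J}\le1$ and $\E\zeta^2=1$, with probability tending to one we have $J\ge-\delta\sqrt{d/2}$ and $\zeta\le d^{1/8}$. On that event, for large $d$, a miss implies both
\[
\zeta>z_b\qquad\text{and}\qquad J\le d^{3/4}/2 .
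\]

\emph{The concentrated part.} Let $B=\{\theta:g(\theta)>0,\ \E[J\mid\theta]\le d^{3/4}\}$. The Gaussian Poincar\'e inequality, applied conditionally on $\theta$, and the identity $\nabla\log m(X)=-\E[Z\mid X]$ give
\[
\E\big(J-\E[J\mid\theta]\big)^2\le\E\|\nabla\log m(X)\|^2\le d .
\]
Hence $\Pr_g\{\theta\notin B,\ J\le d^{3/4}/2\}\le4/\sqrt d$. It is now enough to prove that
\begin{equation}\label{eq:smooth}
\Pr_g\{\theta\in B,\ X\in A,\ \zeta>z_b\}=b\Pr_g\{\theta\in B,\ X\in A\}+o(1).
\end{equation}
This is trivial if $\Pr_g\{\theta\in B,X\in A\}\to0$, so assume that this probability is bounded away from zero.

\emph{The smooth part.} Let $\tilde g=g\one_B/\Pr_g\{\theta\in B\}$ and $\tilde m=P_1\tilde g$. Write $h(\cdot)$ for differential entropy and $F(t)=\int\|\nabla P_t\tilde g\|^2/P_t\tilde g$ for Fisher information. Then
\[
h(\tilde m)-h(\tilde g)=\E_{\tilde g}J+\log\frac1{\Pr_g\{\theta\in B\}}-\int\tilde m\log\frac{\tilde m}m\le d^{3/4}+O(1).
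\]
By de Bruijn's identity, $h(P_t\tilde g)$ has derivative $F(t)/2$. Moreover $F$ is nonincreasing and $h(P_t\tilde g)\ge h(\tilde g)$. Thus $F(1/2)\le4(h(\tilde m)-h(\tilde g))=O(d^{3/4})$. Since $\|\nabla P_t\one_A\|\le t^{-1/2}$ pointwise, for $t\ge3/4$ we get
\begin{equation}\label{eq:slow}
\Big|\frac{\mathrm d}{\mathrm dt}\int_AP_t\tilde g\Big|=\frac12\Big|\int\langle\nabla P_{t-1/2}\one_A,\nabla P_{1/2}\tilde g\rangle\Big|\le\int\|\nabla P_{1/2}\tilde g\|\le\sqrt{F(1/2)}=O(d^{3/8}).
\end{equation}

Fix $s\in\R$, and for large $d$ define $t$ by $1-1/t=s\sqrt{2/d}$. Then $t=1+O(d^{-1/2})$, and
$\phi_t(Z)/\phi(Z)=\exp\{s\zeta-s^2/2+o(1)\}$ with a deterministic $o(1)$. By \eqref{eq:slow},
\[
e^{-s^2/2+o(1)}\,\E_{\tilde g}\big[\one_A(X)e^{s\zeta}\big]=\int_AP_t\tilde g=\Pr_{\tilde g}\{X\in A\}+O(d^{-1/8}).
\]
So, under $\Pr_{\tilde g}$, the moment generating function of $\zeta$ given $X\in A$ converges to $e^{s^2/2}$ for every $s$. The conditional law of $\zeta$ therefore converges to $N(0,1)$, which gives \eqref{eq:smooth}. \qed

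\end{document}
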